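# A Short Proof of the Common Asymptotic Behavior of Four Binary Discrimination Methods for High Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

For data with an asymptotic geometric representation, Bolivar-Cime and Cordova-Rodriguez found the common limit of the angles between the optimal direction and the normal vectors of Mean Difference, Support Vector Machine, Distance Weighted Discrimination and Maximal Data Piling. We give a short, self-contained proof of their theorem. It rests on a finite-sample inequality: none of the four directions is farther from Mean Difference than Maximal Data Piling is. One estimate then covers all four methods in the consistent, inconsistent and strongly inconsistent cases. The proof uses neither duality nor a limiting optimization problem, and it shows that the covariance hypothesis of the original theorem can be dropped.

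## 1 Introduction

Hall et al. (2005) and Ahn et al. (2007) showed that, under broad conditions, a sample of fixed size looks like a regular simplex when the dimension $d$ is large. This picture of high dimension, low sample size (HDLSS) data has been used to compare several linear classifiers. Among them are Mean Difference (MD), Support Vector Machine (SVM) (Vapnik (1995)), Distance Weighted Discrimination (DWD) (Marron et al. (2007)) and Maximal Data Piling (MDP) (Ahn and Marron (2010)).

One criterion of comparison is the angle between the normal vector of a method and the difference $v_d$ of the population means. Qiao et al. (2010) studied this angle for DWD. Bolivar-Cime and Marron (2013) showed that it has the same limit for all four methods when the classes are Gaussian with a common diagonal covariance matrix. Theorem 3.1 of Bolivar-Cime and Cordova-Rodriguez (2018), which is our subject, extends this to data with a geometric representation; see also Bolivar-Cime (2021).

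The proof of Bolivar-Cime and Cordova-Rodriguez (2018) has four stages. First, the MD, SVM and DWD normal vectors are written as differences of convex combinations of the two classes, which for SVM and DWD comes from their optimality conditions. Second, the limits of the coefficients are taken from the solution for a limiting polyhedron, found in Bolivar-Cime and Marron (2013). Third, the angle is computed, separately for a finite and an infinite limit of $\|v_d\|d^{-1/2}$. Fourth, another calculation deals with MDP.

Related work on individual methods also relies on optimization theory. Nakayama et al. (2017) expand the dual problem of SVM, and Egashira et al. (2021) give a corresponding study of DWD. For other data models, Nakayama (2026a) passes to the limit in SVM with Berge's maximum theorem, and Nakayama (2026b) uses strong concavity of the dual.

In this paper we only compare each optimal hyperplane with one competitor, a translate of the MDP hyperplane. This takes a few lines and reduces the theorem to a lower bound for the length of one vector. No coefficients have to be found, no continuity of optimizers is needed, and there is no division into cases according to $\|v_d\|$.

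Several ingredients have precedents. That the line joining the class means is orthogonal to both limiting simplices goes back to Hall et al. (2005), and the piling property of MDP is due to Ahn and Marron (2010). The closest result we know to our Lemma 3.1 is by Carmichael and Marron (2017). Using the Karush–Kuhn–Tucker conditions, they show that the SVM and MD directions coincide exactly when the MDP and MD directions do. Lemma 3.1 makes one of these implications quantitative and extends it to DWD. Averaging within classes by Jensen's inequality is a familiar device; see for example Fang et al. (2021). Two-sided bounds on a Gram quadratic form are also standard, and Nakayama (2026b) applies them to the SVM dual. The trace identity in Section 4.2 is well known in high dimensional testing (Chen and Qin (2010)).

Section 2 recalls the geometric representation and the four methods. Section 3 states the theorem and two lemmas. All proofs are in Section 4, and Section 5 concludes.

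## 2 Geometric representation and discrimination methods

### 2.1 Geometric representation of high dimensional data

Fix positive integers $m,n$ and put $N=m+n$. Random vectors $Z_1,\ldots,Z_N$ in $\mathbb{R}^d$, whose distribution depends on $d$, have an *asymptotic geometric representation* if there is a $\sigma>0$ such that

$$\frac{\|Z_i\|^2}{d}\xrightarrow{P}\sigma^2,\qquad \frac{\|Z_i-Z_j\|^2}{d}\xrightarrow{P}2\sigma^2\quad (i\ne j)\qquad\text{as } d\to\infty. \tag{1}$$

### 2.2 The four methods

Consider two classes $X_1,\ldots,X_m$ and $Y_1,\ldots,Y_n$ in $\mathbb{R}^d$, with sample means $\overline X$ and $\overline Y$. Let $u=\overline X-\overline Y$. Let $W$ be the span of all the vectors $X_i-\overline X$ and $Y_j-\overline Y$, and let $p$ be the orthogonal projection of $u$ onto $W^\perp$. The *residuals* of a normal vector $v$ with intercept $b$ are

$$r_i=\langle v,X_i\rangle+b\quad(1\le i\le m),\qquad r_{m+j}=-\langle v,Y_j\rangle-b\quad(1\le j\le n).$$

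The unit normal vector $v$ of each method is defined as follows.

- **MD:** $v=u/\|u\|$.
- **MDP:** $v=p/\|p\|$.
- **SVM:** $(v,b)$ maximizes $\min_k r_k$ subject to $\|v\|=1$.
- **DWD:** $(v,b)$ minimizes $\sum_k 1/r_k$ subject to $\|v\|=1$ and $r_k>0$ for all $k$.

These are the forms of SVM and DWD for linearly separable data, the setting of Bolivar-Cime and Cordova-Rodriguez (2018). Remark 3.2 covers the forms with slack variables.

Since $p\perp W$ and $u-p\in W$, we have the *piling property*

$$\langle p,X_i\rangle=\langle p,\overline X\rangle,\qquad \langle p,Y_j\rangle=\langle p,\overline Y\rangle,\qquad \langle p,\overline X\rangle-\langle p,\overline Y\rangle=\|p\|^2. \tag{2}$$

If $p\neq0$, then $u\ne0$ and (2) shows that the classes are strictly separable. In that case all four normal vectors exist, those of SVM and DWD by compactness. Uniqueness will not be needed.

## 3 Asymptotic behavior of the normal vectors

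**Theorem 3.1** *For each $d$, let $Z_1,\ldots,Z_N$ be independent and identically distributed in $\mathbb{R}^d$, and suppose that (1) holds. Let $v_d\ne0$ be nonrandom vectors with $\|v_d\|d^{-1/2}\to c\in[0,\infty]$. Take $X_i=Z_i+v_d$ for $1\le i\le m$ and $Y_j=Z_{m+j}$ for $1\le j\le n$, and put $\gamma=1/m+1/n$. Then the MD, SVM, DWD and MDP normal vectors exist with probability tending to one. If $v$ is any one of them, then as $d\to\infty$*

$$\mathrm{Angle}(v,v_d)\xrightarrow{P}\begin{cases}0,& c=\infty,\\[1mm] \arccos\left(\dfrac{c}{(\gamma\sigma^2+c^2)^{1/2}}\right),&0<c<\infty,\\[3mm] \pi/2,&c=0.\end{cases}$$

**Remark 3.1** This contains Theorem 3.1 of Bolivar-Cime and Cordova-Rodriguez (2018). They assume in addition that the $Z_i$ have mean zero and a covariance matrix $\Sigma_d$ with

$$\frac{v_d^\top\Sigma_dv_d}{d\|v_d\|^2}\longrightarrow0. \tag{3}$$

Condition (3) does not follow from (1). For an example, let the coordinates of $Z_i$ be independent. Let the first equal $d$ or $-d$ with probability $1/(2d)$ each, and $0$ otherwise, and let the others be standard Gaussian. Then (1) holds with $\sigma=1$. However, if $v_d$ lies on the first coordinate axis, the ratio in (3) equals $1$.

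The proof uses two lemmas. The first is deterministic and is the only place where the optimization problems appear.

**Lemma 3.1** *For any two classes with $p\ne0$, the unit normal vector $v$ of MD, SVM, DWD or MDP satisfies*

$$\langle v,u\rangle\ge\|p\|. \tag{4}$$

By (2), inequality (4) says that $\mathrm{Angle}(v,u)\le\mathrm{Angle}(p,u)$.

The second lemma contains all the probability that we need. It says that the rescaled noise vectors and the optimal direction together form an almost orthonormal system.

**Lemma 3.2** *Under the hypotheses of Theorem 3.1, let $e=v_d/\|v_d\|$ and form the $d\times(N+1)$ matrix*

$$T=\left[\frac{Z_1}{\sigma d^{1/2}},\ \ldots,\ \frac{Z_N}{\sigma d^{1/2}},\ e\right].$$

*Let $\varepsilon$ be the spectral norm of $T^\top T-\mathrm I_{N+1}$. Then $\varepsilon\xrightarrow{P}0$ as $d\to\infty$.*

**Remark 3.2** Lemma 3.1 also holds for SVM and DWD with slack variables, for every penalty $C>0$ (see Section 4.4). Theorem 3.1 therefore holds for these versions too, even if $C$ depends on $d$ and on the data.

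## 4 Technical details

Sections 4.1–4.3 are the complete proof of Theorem 3.1. Section 4.4 is needed only for Remark 3.2.

### 4.1 Proof of Lemma 3.1

For MD we have $\langle v,u\rangle=\|u\|\ge\|p\|$. For MDP, equality holds in (4) by (2).

Let $(v,b)$ solve the SVM or the DWD problem, and let $\bar r_+$ and $\bar r_-$ be the averages of its residuals over the two classes. Then $\bar r_++\bar r_-=\langle v,u\rangle$. If (4) fails, we can choose

$$\rho_+>\bar r_+,\qquad \rho_->\bar r_-,\qquad \rho_++\rho_-=\|p\|.$$

Give the unit vector $p/\|p\|$ the intercept $\rho_+-\langle p,\overline X\rangle/\|p\|$. By (2), its residual is $\rho_+$ at every $X_i$ and $\rho_-$ at every $Y_j$. This hyperplane is strictly better than $(v,b)$. Indeed, for SVM,

$$\min(\rho_+,\rho_-)>\min(\bar r_+,\bar r_-)\ge\min_k r_k.$$

For DWD all the $r_k$ are positive, and convexity of $r\mapsto 1/r$ gives

$$\frac m{\rho_+}+\frac n{\rho_-}<\frac m{\bar r_+}+\frac n{\bar r_-}\le\sum_{k=1}^N\frac1{r_k}. \tag{5}$$

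In both cases this contradicts optimality. $\square$

### 4.2 Proof of Lemma 3.2

Since $N$ is fixed, it suffices to prove that $T^\top T\xrightarrow{P}\mathrm I_{N+1}$ entry by entry. The upper left $N\times N$ block converges by (1) and the identity $2\langle Z_i,Z_j\rangle=\|Z_i\|^2+\|Z_j\|^2-\|Z_i-Z_j\|^2$. The last diagonal entry is $1$.

For the remaining entries, put $U_i=Z_i/\|Z_i\|$, with $U_i=0$ if $Z_i=0$, and let $M=E(U_1U_1^\top)$. Since $U_1$ and $U_2$ are independent with the same distribution, $E(\langle U_1,U_2\rangle^2)=\mathrm{tr}(M^2)$. Also, $e^\top Me$ is at most the largest eigenvalue of $M$. Hence

$$E(\langle U_i,e\rangle^2)=e^\top Me\le[\mathrm{tr}(M^2)]^{1/2}=[E(\langle U_1,U_2\rangle^2)]^{1/2}\longrightarrow0,$$

because $\langle U_1,U_2\rangle$ is bounded by $1$ in absolute value and, by the previous paragraph, tends to zero in probability. Therefore

$$\frac{\langle Z_i,e\rangle}{\sigma d^{1/2}}=\frac{\|Z_i\|}{\sigma d^{1/2}}\,\langle U_i,e\rangle\xrightarrow{P}0.\qquad\square$$

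### 4.3 Proof of Theorem 3.1

By Lemma 3.2 we may work on the event $\{\varepsilon<1\}$. The definition of $\varepsilon$ gives

$$|\langle Ty,Tz\rangle-\langle y,z\rangle|\le\varepsilon\|y\|\|z\|\qquad\text{for all } y,z\in\mathbb{R}^{N+1}. \tag{6}$$

Let $s=(\gamma\sigma^2d+\|v_d\|^2)^{1/2}$. Then $u=sTx$, where $x$ is the unit vector

$$x=\frac1s\left(\frac{\sigma d^{1/2}}m\mathbf 1_m^\top,\ -\frac{\sigma d^{1/2}}n\mathbf 1_n^\top,\ \|v_d\|\right)^{\top}.$$

The vector $X_i-\overline X$ is a combination of $Z_1,\ldots,Z_m$ whose coefficients sum to zero. Likewise, $Y_j-\overline Y$ is such a combination of $Z_{m+1},\ldots,Z_N$. Since $x$ is constant on each of these two blocks of indices, every vector of $W$ has the form $Ty$ with $y\perp x$. As $p-u\in W$, we can write $p=sT(x+y)$ with $y\perp x$, and (6) yields

$$\|p\|^2\ge s^2(1-\varepsilon)\|x+y\|^2\ge s^2(1-\varepsilon)>0.$$

Thus the four normal vectors exist, and Lemma 3.1 gives $\langle v,Tx\rangle\ge\|p\|/s\ge1-\varepsilon$. By (6) we also have $\|Tx\|^2\le1+\varepsilon$, so

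$$\|v-Tx\|^2\le1-2(1-\varepsilon)+(1+\varepsilon)=3\varepsilon.$$

Finally, $e$ is the last column of $T$, so (6) shows that $\langle Tx,e\rangle$ is within $\varepsilon$ of the last coordinate of $x$. Since $\cos\mathrm{Angle}(v,v_d)=\langle v,e\rangle$, it follows that

$$\left|\cos\mathrm{Angle}(v,v_d)-\frac{\|v_d\|}{(\gamma\sigma^2d+\|v_d\|^2)^{1/2}}\right|\le(3\varepsilon)^{1/2}+\varepsilon. \tag{7}$$

The right-hand side tends to zero in probability. The fraction on the left tends to $c/(\gamma\sigma^2+c^2)^{1/2}$, read as $1$ when $c=\infty$. Continuity of $\arccos$ on $[-1,1]$ completes the proof. $\square$

### 4.4 The methods with slack variables

Assume $p\neq0$ and $C>0$. Let $(w,b)$ solve one of the two problems below, and let $\bar r_\pm$ be the class averages of its residuals, so that $\bar r_++\bar r_-=\langle w,u\rangle$. We show that $w\ne0$ and that $v=w/\|w\|$ satisfies (4).

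*DWD.* After the slack variables are eliminated, the problem is to minimize $\sum_kV(r_k)$ subject to $\|w\|\le1$. Here $V(r)=1/r$ for $r\ge C^{-1/2}$ and $V(r)=2C^{1/2}-Cr$ otherwise (see Qiao and Zhang (2015)). The function $V$ is convex and strictly decreasing on $\mathbb{R}$. So the argument of Section 4.1 applies with $V(r)$ in place of $1/r$ in (5), and it gives $\langle w,u\rangle\ge\|p\|$. Hence $0<\|w\|\le1$, and (4) follows.

*SVM.* The problem is to minimize $\|w\|^2/2+C\sum_kH(r_k)$, where $H(r)=\max(1-r,0)$. Let $\rho_+$ and $\rho_-$ be any real numbers. By (2), the vector $(\rho_++\rho_-)p/\|p\|^2$ with a suitable intercept has residuals $\rho_+$ and $\rho_-$ on the two classes. Convexity of $H$ and optimality of $(w,b)$ give

$$\frac{\|w\|^2}2+C[mH(\bar r_+)+nH(\bar r_-)]\le\frac{(\rho_++\rho_-)^2}{2\|p\|^2}+C[mH(\rho_+)+nH(\rho_-)]. \tag{8}$$

Taking $\rho_\pm=\bar r_\pm$ shows that $\|w\|\|p\|\le|\langle w,u\rangle|$. It remains to prove that $\langle w,u\rangle>0$.

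Suppose that $\bar r_++\bar r_-\le0$. By symmetry we may assume $\bar r_+\le0$. For $0<\eta\le1$, take $\rho_+=\bar r_++\eta$ and $\rho_-=-\bar r_+\ge\bar r_-$. Then $H(\rho_+)=H(\bar r_+)-\eta$ and $H(\rho_-)\le H(\bar r_-)$. So (8) gives $Cm\eta\le\eta^2/(2\|p\|^2)$, which is false for small $\eta$. $\square$

## 5 Conclusions

The common asymptotic behavior of the four methods follows from two elementary facts. In every data set with $p\ne0$, the SVM and DWD directions are at least as close to the MD direction as the MDP direction is. Under the geometric representation, projecting out the within-class variation barely shortens the mean difference, so the MDP and MD directions merge. Together these give the single estimate (7), which contains all three cases of the theorem of Bolivar-Cime and Cordova-Rodriguez (2018) and needs no assumption on the moments of the data.
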